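\documentclass[10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[square]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\RN}{\operatorname{RN}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Computing the Exponential and Power Functions in $O(\log p)$\\
Operations of $p$-bit Floating Point Arithmetic with Magic Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Fast Reciprocal Square Root algorithm, as generalised by Day, approximates a fixed rational power by a short branch-free program with carefully chosen constants. This paper constructs such programs for the exponential, for powers with a variable exponent, and for elementary functions in general. We count additions, subtractions, multiplications and divisions in $p$-bit binary floating point arithmetic, rounded to nearest. We allow precomputed constants, and assume that $p$ is large and that no overflow or underflow occurs. Every elementary function, on a compact set free of singularities, can then be computed to $n\le p$ bits in
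\[ O\!\left(\frac{\log p}{\log(2p/n)}\right) \]
operations. Full precision thus costs $O(\log p)$ operations, whereas the best previous count known to us for the exponential is $O(\log^2p)$. For fixed $\epsilon>0$, a number of operations independent of $p$ gives $p^{1-\epsilon}$ bits. The programs use rounding deliberately. In exact arithmetic we obtain the smaller improvement from $O(\log^2n)$ to $O(\log^2n/\log\log n)$ for the exponential.
\end{abstract}

\section{Introduction}

The Fast Reciprocal Square Root (FRSR) algorithm obtains a coarse value of $x^{-1/2}$ from the bit pattern of $x$ and a ``magic constant'', and then refines it by ordinary arithmetic. \citet{day} extended it to every rational power and found optimal constants for refinement polynomials of any degree. His motivation was the expense of the library function \texttt{pow()}.

The method does not replace \texttt{pow()} itself. Its refinement step measures the error of an approximation $v\approx x^{-a/b}$ by forming $x^av^b$. If the exponent is irrational, or is an input, no such polynomial is available. There is a corresponding gap in the known operation counts. A fixed rational power can be computed to $n$ bits in $O(\log n)$ arithmetic operations, while the exponential, which is a special case of \texttt{pow()}, has needed $O(\log^2n)$.

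We show that $O(\log p)$ operations suffice for full precision in $p$-bit floating point arithmetic, provided that division and precomputed constants are allowed and the exponent range is adequate. More generally, $n\le p$ bits cost $O(\log p/\log(2p/n))$ operations (Theorem \ref{thm:float}). This holds for any elementary function on a compact set without singularities, including implicitly defined ones such as Lambert's $W$. With the exponent manipulations of FRSR added, $O(\log p)$ operations also give $x^y$ over an exponentially wide range of binades (Theorem \ref{thm:pow}).

The programs have no branches or lookup tables, and each constant is a single $p$-bit number. The result is not a general feature of the model: there are well-behaved analytic functions which need $\Omega(p)$ operations at full precision (Proposition \ref{prop:count}). Our bounds are asymptotic. We do not claim a speedup at single or double precision, and we prove no matching lower bound.

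\section{Related Work}

\citet{brent} used the arithmetic-geometric mean (AGM) to evaluate elementary functions in $O(M(n)\log n)$ bit operations, where $M(n)$ is the cost of multiplication. \citet{johansson} gives a current account of this and other methods. The AGM logarithm takes $O(\log n)$ square roots, each needing its own iteration, and the exponential is then found by inverting the logarithm. \citet{borwein} studied the number of rational operations needed for such functions. \citet{ahrendt} answered one of their questions by computing the exponential in $O(\log^2n)$ exact operations, and we know of no smaller published count. \citet{tang} use a construction of the same order of size for the logarithm. The composite approximations of \citet{gawlik}, like those of Day, concern rational powers.

Truncation is known to change operation counts. \citet{bmst92} used it for fast exponentiation and root extraction. Bshouty showed that integer division evaluates a fixed polynomial on a finite domain in a bounded number of steps; see \citet{ziegler}, who also treat several variables. Lemma \ref{lem:poly} is this device with the word length made explicit. Applied directly to a Taylor polynomial, it yields $n$ bits from words of order $n^3$ bits, so the difficulty is to make the answer as long as the word. Stored constants matter here: with only the constants $0$ and $1$, even the square root needs $\Omega(\log n)$ operations \citep{bmst97}.

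Two further ingredients are borrowed. \citet{reif} built division circuits from iterations whose order falls as the accuracy rises, and our schedule is of that kind. Our formula for the logarithm is a limiting case of the classical Landen series for Jacobi's zeta function \citep[\S17.6]{as}. It rests on theta duplication formulas, as does the work of \citet{labrande}, and its main recurrence is the scaled square root iteration of \citet{ninomiya}. We claim no novelty for the formula itself. Our contribution is to execute many of its steps at once inside a word, so that all the logarithms needed for an exponential together cost only a constant times as much as the last one.

\section{Standard algorithm} \label{sec:standard}

Day's refinement replaces $v$ by $v\,P(x^av^b)$ for a polynomial $P$. The familiar counterpart for an approximation $v\approx e^z$ is
\begin{equation} \label{eq:refine}
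  \delta=z-\ln v\,,\qquad v\leftarrow v\,P_K(\delta)\,,\qquad P_K(\delta)=\sum_{i=0}^K\frac{\delta^i}{i!}\,.
\end{equation}
This multiplies the number of correct bits by about $K+1$. For fixed $K$ it takes order $\log n$ steps to reach $n$ bits. Even if a logarithm costs only $O(\log n)$ operations, the total is of order $\log^2n$. Using lower precision in the early steps saves bit operations, but changes this count by only a constant factor. We shall instead put the unused part of the word to work.

It is convenient to do the analysis with integers, and to return to floating point numbers in Section \ref{sec:implementation}. An \emph{integer program} is a fixed sequence of operations $+$, $-$, $\times$ and $\lfloor a/c\rfloor$ with $c>0$, acting on inputs, stored integer constants and earlier results. Its \emph{length} is the number of operations. Its \emph{word length} is the largest number of bits in any of these integers.

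A \emph{fixed point number with $b$ fractional bits} is an element of $2^{-b}\Z[i]$, stored as two integers. We write $[z]$ for the Gaussian integer obtained by rounding both parts of $z$ to the nearest integer. The four arithmetic operations on fixed point numbers, followed by rounding, take $O(1)$ integer operations. The logarithm $\ln$ is the principal one.

\section{Analysis and Generalisation}

\subsection{A polynomial from one magic constant}

Suppose we want $1+2t+3t^2$ at $t=4$. The division $[10^9/(10^3-t)]=1\,004\,016$ lists the powers of $t$. Multiplying by the constant $3\,002\,001$ gives $3\,014\,057\,036\,016$, and the middle group of digits is the answer. The general case is as follows.

\begin{lemma} \label{lem:poly}
Fix $d$, and let $K,b\ge1$. Let $P\in\C[z_1,\dots,z_d]$ have degree at most $K$ in each variable and coefficients of modulus at most $2^b$. There is an integer program of length $O(1)$ and word length $O(K^{d+1}b)$ which, given $z_1,\dots,z_d$ with $b$ fractional bits and modulus at most $2^b$, returns $P(z)$ with error at most $2^{1-b}$.
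\end{lemma}

\begin{proof}
Write $P=\sum_ap_az^a$, with $a\in\{0,\dots,K\}^d$, and put $t_j=2^bz_j$. Let
\[ \lambda=b+2bdK+\lceil d\log_2(K+1)\rceil=O(Kb)\,, \]
so that $\sum_a|t^a|\le2^{\lambda-b}$. The Gaussian integers $c_a=[2^{\lambda-b|a|}p_a]$ have modulus at most $2^{\lambda+b+1}$, and $h=\sum_ac_at^a$ satisfies $|2^{-\lambda}h-P(z)|\le2^{-b}$. It suffices to compute $h$ exactly and round $2^{-\lambda}h$ to $b$ fractional bits.

Put $B=2^{2\lambda+4}$ and $B_j=B^{(2K+1)^{j-1}}$. Since $|t_j|^{K+1}\le B/8$, the remainder $t_j^{K+1}/(B_j-t_j)$ of the geometric series has modulus less than $\frac12$. Hence
\[ G_j=\left[\frac{B_j^{K+1}}{B_j-t_j}\right]=\sum_{i=0}^Kt_j^iB_j^{K-i}\,. \]
The magic constant is $C=\sum_ac_a\prod_jB_j^{a_j}$. Expanding the product gives
\[ H=CG_1\cdots G_d=\sum_{e\in\{0,\dots,2K\}^d}h_e\prod_jB_j^{e_j}\,, \]
where $h_{(K,\dots,K)}=h$ and $|h_e|\le2^{\lambda+b+1}2^{\lambda-b}=B/8$. Different $e$ correspond to different powers of $B$. If $H$ is divided by a power of $B$, the terms which acquire negative exponents total at most $B/(8(B-1))<\frac12$ in modulus, so rounding removes exactly those terms. With $B_*=\prod_jB_j^K$ we therefore have
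\[ h=[H/B_*]-B\,[H/(BB_*)]\,. \]
All the integers involved have $O((2K+1)^d\lambda)$ bits.
\end{proof}

\subsection{A rational iteration for the logarithm}

To benefit from Lemma \ref{lem:poly}, we want a logarithm whose steps can be merged into polynomials of moderate degree. Let $\Lambda\ge2$ be a parameter, and define the constants
\[ \vartheta(s,t)=\sum_{r\in\Z}e^{-\pi tr^2+2\pi irs}\,,\qquad t_j=\frac{2^j\pi}{4\Lambda}\,,\qquad m_j=\frac{\vartheta(\frac12,t_j)}{\vartheta(0,t_j)}\,. \]
Appendix \ref{app:log} shows that $e^{-\Lambda}\le m_j<1$. The iteration is given in Algorithm \ref{alg:log}.

\begin{algorithm}[H]
\caption{Rational iteration for the logarithm}
\label{alg:log}
\begin{algorithmic}[1]
\STATE \textbf{function} LOG($x,\Lambda,k$)
\STATE $R=x,\quad D=1,\quad S=0$
\FOR{$j=1,\dots,k$}
\STATE $S=S+D$
\STATE $D=\frac12D\,(R^2-1)/(R^2+1)$
\STATE $R=\frac12m_j(R+1/R)$
\ENDFOR
\STATE \textbf{return} $\Lambda(S-1)$
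\end{algorithmic}
\end{algorithm}

The analysis is simplest in the coordinate $w=\ln R$, in which step $j$ becomes
\[ g_j(w)=\ln m_j+\ln\cosh w\,,\qquad g_j'(w)=\tanh w\,. \]
Let $\Sigma$ be the strip $|\Im w|\le\pi/4$. For $w=a+ic\in\Sigma$ we have $\cos2c\ge0$, and so
\begin{gather}
  |\tanh w|^2=\frac{\cosh2a-\cos2c}{\cosh2a+\cos2c}\le1\,, \label{eq:tanh}\\
  \tfrac12\le|\cosh w|^2\le e^{2|a|}\,,\qquad |\arg\cosh w|=|\arctan(\tanh a\tan c)|\le|c|\,. \nonumber
\end{gather}
Thus each $g_j$ maps the convex set $\Sigma$ into itself without increasing distances. It also maps into itself every rectangle
\begin{equation} \label{eq:rectangle}
  \Omega(a_0,c_0)=\{w:|\Re w|\le a_0,\ |\Im w|\le c_0\}\,,\qquad a_0\ge\Lambda+1\,,\quad c_0\le\pi/4\,.
\end{equation}

Put $w_0(u)=u$ and $w_j=g_j\circ w_{j-1}$, and let
\[ F(u)=\sum_{j=0}^{k-1}2^{-j}w_j(u)\,. \]
On input $x=e^u$, the state after $j$ steps has $R=e^{w_j(u)}$ and $D=2^{-j}w_j'(u)$. The final value of $S$ is $F'(u)$. The following estimate, proved in Appendix \ref{app:log}, shows that the output is close to $u$.

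\begin{lemma} \label{lem:formula}
If $\Lambda$ is sufficiently large, $2^k\ge3\Lambda^2$ and $|u|\le\frac12$, then $F'(u)=1+u/\Lambda+O(e^{-2\Lambda})$, with an absolute implied constant.
\end{lemma}

\subsection{Taking many steps at once}

We now merge the steps of Algorithm \ref{alg:log} into blocks. A block of $\ell$ steps has degree only $2^\ell$, and by \eqref{eq:tanh} we can round between blocks without amplifying the errors.

\begin{lemma} \label{lem:log}
Let $n,\ell\ge1$ and $K=2^\ell$. There is an integer program of length $O(1+(\log n)/\ell)$ and word length $O(K^3n)$ which, given $x$ with $O(n)$ fractional bits and $|\ln x|\le\frac12$, returns $\ln x$ with error at most $2^{-n}$.
\end{lemma}

\begin{proof}
Take $\Lambda=n+\Lambda_0$ for a large absolute constant $\Lambda_0$. Use $\nu=\lceil\log_2(3\Lambda^2)/\ell\rceil$ blocks, so that $k=\nu\ell$ satisfies the hypothesis of Lemma \ref{lem:formula}.

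Consider the block consisting of steps $j+1,\dots,j+\ell$. Define polynomials in $R$ by
\[ (U_0,V_0)=(R,1)\,,\qquad (U_i,V_i)=\left(\tfrac12m_{j+i}(U_{i-1}^2+V_{i-1}^2),\ U_{i-1}V_{i-1}\right), \]
and write $U=U_\ell$, $V=V_\ell$. By induction these have degree at most $K$ and non-negative coefficients with sum at most $1$.

Let $\gamma_i=g_{j+i}\circ\dots\circ g_{j+1}$, with $\gamma_0$ the identity. At $R=e^w$ we have $U_i/V_i=e^{\gamma_i(w)}$ and $V_{i+1}=V_i^2e^{\gamma_i(w)}$. Therefore
\begin{equation} \label{eq:UV}
  V=\exp\sum_{i<\ell}2^{\ell-1-i}\gamma_i(w)\,,\qquad U=Ve^{\gamma_\ell(w)}\,.
\end{equation}
Differentiating with respect to $w$ shows that the whole block acts as
\[ (R,\,D,\,S)\ \mapsto\ (U/V,\ \alpha D,\ S+\beta D)\,, \]
where
\[ \alpha=\frac{\gamma_\ell'(w)}{K}=\frac1K\left(\frac{RU'}{U}-\frac{RV'}{V}\right),\qquad
   \beta=\sum_{i<\ell}2^{-i}\gamma_i'(w)=\frac2K\,\frac{RV'}{V}\,. \]
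Here $U'$ and $V'$ are derivatives with respect to $R$. By \eqref{eq:tanh}, $|\alpha|\le\frac12$ and $|\beta|\le2$ on $\Sigma$. Since $\frac34<\frac\pi4$, Cauchy's estimate gives both functions an absolute Lipschitz constant on $|\Im w|\le\frac34$.

Suppose that $w\in\Omega(2\Lambda,\frac34)$ and $|D|\le1$. By \eqref{eq:rectangle} and \eqref{eq:UV}, $|U|$ and $|V|$ lie between $e^{-2\Lambda K}$ and $e^{2\Lambda K}$, and $|RU'/U|$ and $|RV'/V|$ are at most $K$. Keep all variables with $b=\lceil c\Lambda K\rceil$ fractional bits, for a large absolute constant $c$. Evaluate $U$, $V$, $RU'$ and $RV'$ by Lemma \ref{lem:poly}, and form the required quotients and products. The errors newly introduced in $\ln R$, $D$ and $S$ are $O(Ke^{2\Lambda K}2^{-b})$, which is at most $\varepsilon=e^{-2\Lambda}$ by the choice of $c$. The block has length $O(1)$ and word length $O(K^2b)=O(K^3n)$.

It remains to follow the errors through the $\nu$ blocks. The exact values of $w$ stay in $\Omega(\Lambda+1,\frac12)$. Since the $g_j$ do not increase distances, the computed values differ from them by at most $(\nu+1)\varepsilon<\frac14$, allowing for an initial rounding of $x$. They therefore stay in $\Omega(2\Lambda,\frac34)$. The computed $D$ has modulus at most $\frac12+\varepsilon\le1$ after each block. This justifies both suppositions inductively.

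In each block, the existing error in $D$ is multiplied by at most $\frac12$, and a new error $O(\nu\varepsilon)$ is added. So the error in $D$ is always $O(\nu\varepsilon)$, and the final error in $S$ is $O(\nu^2\varepsilon)$. By Lemma \ref{lem:formula}, the output differs from $\ln x$ by $O(\Lambda\nu^2e^{-2\Lambda})$. As $\nu=O(\log\Lambda)$, this is at most $2^{-n}$ when $\Lambda_0$ is large.
\end{proof}

\subsection{Coarse and refined approximations} \label{sec:refined}

Let $|z|\le\frac14$. We say that $v$ has \emph{accuracy $n$} if $|z-\ln v|\le2^{-n-3}$.

Our coarse approximation is $1+z$. This is the same linear expression which the bit manipulation of \citet{blinn} uses in place of an exponential on one binade. Since $|z-\ln(1+z)|\le\ln\frac43-\frac14<0.04$, it has accuracy $1$, even after rounding to $13$ fractional bits.

Now suppose that $v$ has accuracy $n'\ge1$, and let $K\ge2$ and $n'\le n\le Kn'$. Then $|\ln v|\le\frac12$, so Lemma \ref{lem:log} supplies a value $\widetilde\delta$ within $2^{-n-8}$ of $\delta=z-\ln v$. We have $|\widetilde\delta|\le2^{-n'-2}$, and hence
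\[ |P_K(\widetilde\delta)-e^{\widetilde\delta}|\le|\widetilde\delta|^{K+1}\le2^{-(n'+2)(K+1)}\le2^{-n-7}\,. \]
Evaluate $P_K(\widetilde\delta)$ by Lemma \ref{lem:poly} and multiply by $v$, using $n+12$ fractional bits. Since $ve^\delta=e^z$, the result is $e^z(1+\theta)$ with $|\theta|\le2^{-n-5}$. Step \eqref{eq:refine} has therefore produced accuracy $n$. For $K=2^\ell$ it has
\begin{equation} \label{eq:step}
  \text{length }O\!\left(1+\frac{\log n}{\ell}\right)\qquad\text{and word length }O(K^3n)\,.
\end{equation}

\subsection{Choosing the degrees} \label{sec:degrees}

Suppose that words of $O(W)$ bits are available. For $2\le n\le W$, measure the spare room by
\[ \sigma(n)=\log_2(2W/n)\,,\qquad 1\le\sigma(n)\le\log_2W\,. \]
For the step which ends at accuracy $n$, choose $\ell=\lceil\sigma(n)/3\rceil$. Then $K^3n\le16W$, so the step fits in the word. By \eqref{eq:step}, its length is $O(\log W/\sigma(n))$.

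Let the final accuracy $n_0$ be a power of two, and work backwards by setting $n_{i+1}=\max(1,n_i/K_i)$, where $K_i$ is the degree chosen for $n_i$. As long as $n_{i+1}>1$,
\[ \sigma(n_{i+1})=\sigma(n_i)+\log_2K_i\ge\tfrac43\sigma(n_i)\,. \]
The lengths of the steps are thus dominated by a geometric series:
\begin{equation} \label{eq:sum}
  \sum_{i:\,n_i>1}\frac{\log W}{\sigma(n_i)}\le\frac{4\log W}{\sigma(n_0)}\,.
\end{equation}
The spare room has been used twice. It raises the degree of each refinement, which reduces the number of logarithms to $O(\log\log W)$. It also shortens the early logarithms, which removes that remaining factor.

\section{Main result}

Algorithm \ref{alg:exp} collects these choices. Its recursion and its test depend only on $n$ and $W$, so they are resolved when the program is written.

\begin{algorithm}[H]
\caption{Exponential for $|z|\le\frac14$, with $n\le W$ a power of two}
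\label{alg:exp}
\begin{algorithmic}[1]
\STATE \textbf{function} EXP($z,n,W$)
\STATE \textbf{if} $n=1$ \textbf{then return} $1+z$
\STATE $\ell=\lceil\frac13\log_2(2W/n)\rceil,\quad K=2^\ell$
\STATE $v=\text{EXP}(z,\max(1,n/K),W)$
\STATE $\delta=z-\ln v$ \qquad // Algorithm \ref{alg:log}, in blocks of $\ell$ steps
\STATE \textbf{return} $v\,P_K(\delta)$ \qquad // Lemma \ref{lem:poly}
\end{algorithmic}
\end{algorithm}

\begin{theorem} \label{thm:exp}
Fix a bounded disc in $\C$. For all $W\ge n\ge2$ there is an integer program of length $O(\log W/\log(2W/n))$ and word length $O(W)$ which, given $z$ in the disc with $O(n)$ fractional bits, returns $e^z$ with error at most $2^{-n}$.
\end{theorem}

\begin{proof}
Choose a fixed integer $c\ge0$ with $|2^{-c}z|\le\frac14$ on the disc. Squaring $c$ times loses only a bounded number of bits. Choose a power of two $N=O(n)$ which exceeds $n$ by enough to cover this loss. Run $\text{EXP}(2^{-c}z,N,WN/n)$ and square the result $c$ times. Section \ref{sec:refined} gives the accuracy. Section \ref{sec:degrees} gives the word length and, by \eqref{eq:sum}, the length.
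\end{proof}

\section{Extension to all elementary functions}

Let $X\subset\R^d$ be compact. We call $f:X\to\C$ \emph{elementary without singularities on $X$} if it is a component of a continuous map $y:X\to\C^s$ which solves a system
\[ \Phi(x,y):=P(x,y,e^y)=0 \]
whose Jacobian $J=\partial\Phi/\partial y$ is invertible at $(x,y(x))$ for all $x\in X$. Here $P$ consists of $s$ polynomials with complex coefficients, and $e^y$ is taken componentwise.

A formula built from arithmetic, exponentials and continuous branches of logarithms gives a triangular system of this kind, provided that no denominator or argument of a logarithm vanishes on $X$. The trigonometric functions and their inverses are therefore included. So are simple roots of polynomials, Lambert's $W$ away from its branch points, and the solution of Kepler's equation for eccentricity less than $1$.

\begin{theorem} \label{thm:elementary}
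Let $f$ be elementary without singularities on a compact set $X$. For all $W\ge n\ge2$ there is an integer program of length $O(\log W/\log(2W/n))$ and word length $O(W)$ which, given $x\in X$ to $n+O(1)$ fractional bits, returns $f(x)$ with error at most $2^{-n}$. The implied constants depend on $f$ and $X$.
\end{theorem}

\begin{proof}
We construct a refinement polynomial for $y$, using maximum norms throughout. By compactness, $J(x,v)$ has a uniformly bounded inverse when $v$ is within a small fixed distance of $y(x)$. For such $v$ put
\[ E=e^v\,,\qquad M=J(x,v)^{-1}\,,\qquad r=-M\Phi(x,v)\,,\qquad \xi=(x,v,E,M)\,. \]
The correction $\eta=y(x)-v$ satisfies
\begin{equation} \label{eq:correction}
  \eta+MQ(x,v,E;\eta)=r\,,
\end{equation}
where $Q$ consists of the terms of degree at least $2$ in $\eta$ of $P(x,v+\eta,Ee^\eta)$.

Now let $\xi$ vary freely over a fixed closed polydisc centred at $0$, of radius at least $2$, with all the values that occur lying well inside it. By the inverse function theorem and compactness, there are $\rho,\rho'>0$ such that, for $|r|\le\rho$, equation \eqref{eq:correction} has a unique solution $\eta=\Psi(\xi,r)$ with $|\eta|\le\rho'$, and $\Psi$ is holomorphic. Write $\Psi=\sum_{i\ge1}\Psi_i$, with $\Psi_i$ homogeneous of degree $i$ in $r$.

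We have $\Psi_1=r$. For $i\ge2$, equation \eqref{eq:correction} expresses $\Psi_i$ through products of two or more components of earlier terms, whose indices sum to $i$. The coefficients are polynomials in $\xi$ of degree at most $1+\deg P$. By induction, $\Psi_i$ is a polynomial of degree at most $(1+\deg P)(i-1)$ in $\xi$. Cauchy's estimates bound its coefficients by $\rho'\rho^{-i}$ and its values by $\rho'(|r|/\rho)^i$. Hence $\Psi_1+\dots+\Psi_K$ is a polynomial of degree $O(K)$, with coefficients $2^{O(K)}$, in a fixed number $d'$ of variables. Lemma \ref{lem:poly} evaluates it to $n+O(1)$ bits with length $O(1)$ and word length $O(K^{d'+2}n)$.

Let $\varepsilon>0$ be a small constant. Suppose that $|v-y(x)|\le\varepsilon2^{-n'}$, with $1\le n'\le n\le Kn'$. Then $|r|=O(\varepsilon2^{-n'})$ and $y(x)=v+\Psi(\xi,r)$. Use Theorem \ref{thm:exp} and $O(1)$ further operations to find $\xi$ and $r$ within $\varepsilon^22^{-n}$, and evaluate the truncated series to the same tolerance. As $\Psi$ is Lipschitz near these arguments, the corrected $v$ has error
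\[ O(\varepsilon^22^{-n})+O\!\left((c\,\varepsilon2^{-n'})^{K+1}\right)=O(\varepsilon^22^{-n})\,, \]
where $c$ and the implied constants are independent of $\varepsilon$, $n$ and $K$, and we require $c\,\varepsilon\le1$. Fix $\varepsilon$ so small that this error is at most $\varepsilon2^{-n}$.

The Stone--Weierstrass theorem gives a fixed polynomial map within $\varepsilon/4$ of $y$ on $X$. It provides the starting value, with $n'=1$, in $O(1)$ operations. After increasing $n$ and $W$ by the same factor, at most $2$, we may take $n$ to be a power of two. We follow the schedule of Section \ref{sec:degrees} with $\ell=\lceil\sigma/(d'+2)\rceil$. Each step has word length $O(W)$ and, including its exponentials, length $O(\log W/\sigma(n_i))$. Going backwards, $\sigma(n_i)$ grows by a factor of at least $1+1/(d'+2)$ per step. The lengths again sum geometrically.
\end{proof}

\section{Implementation details} \label{sec:implementation}

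A \emph{floating point program} is a fixed sequence of operations $+,-,\times,/$ on binary floating point numbers with $p$-bit significands. Each operand is an input, a stored constant or an earlier result. Each result is rounded to nearest, written $\RN$, with any fixed rule for ties. We assume that no overflow or underflow occurs. In the simulation below, all non-zero magnitudes lie between $2^{-O(p)}$ and $2^{O(p)}$, except while a very small input is being read.

We show that, for large $p$, each integer operation on $O(p)$ bits takes $O(1)$ floating point operations. The algorithms are the classical ones \citep[\S4.3.1]{knuth}. We only need to check that they can be written without branches.

\subsection{Integer arithmetic}

If $|v|\le2^{p-2}$, then adding $3\cdot2^{p-2}$ and subtracting it again rounds $v$ to a nearest integer. Let $\beta=2^{\lfloor p/3\rfloor}$. For an integer $|v|\le2^{p-3}$ and a power of two $\gamma\le\beta$, the number $(v-(\gamma-1)/2)/\gamma$ is computed exactly, and its unique nearest integer is $\lfloor v/\gamma\rfloor$.

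Represent integers modulo $\beta^m$ by $m=O(1)$ digits in $[0,\beta)$, with $m$ large enough for all the intermediate values below. Column sums in schoolbook addition, subtraction and multiplication are $O(m\beta^2)$, so they are exact. The preceding paragraph extracts the carries. It also extracts the top bit, which is the sign. A choice between two values can then be made by multiplying by this bit and its complement.

For $\lfloor a/c\rfloor$ we may suppose $a\ge0$, by selecting between $a$ and $c-1-a$ and using $\lfloor a/c\rfloor=-\lfloor(c-1-a)/c\rfloor$. Find the digits of the quotient from the top, maintaining $0\le a<c\beta^{i+1}$. Summing the non-negative scaled digits of $a$ and $c$ gives floating point approximations with relative error $O(2^{-p})$. These give $a/(c\beta^i)$ with absolute error less than $\frac12$. The nearest integer is either the required digit or one more than it. The sign of the exact remainder decides which.

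\subsection{Input and output}

To read a floating point number of magnitude at most $2^{O(p)}$, scale it by a fixed power of $\beta$ into $[-1,1]$. Then repeatedly multiply by $\beta$ and subtract the nearest integer. These operations are exact. The integers subtracted are signed digits of the input, and $O(1)$ of them give $O(p)$ fractional bits.

To write an integer $a$, sum the scaled digits of $|a|$ and restore the sign. This gives an integer-valued floating point number $a_1=a(1+O(2^{-p}))$. Read $a_1$ back exactly, and convert $a-a_1$ in the same way to a floating point number $a_2$. One more addition returns
\begin{equation} \label{eq:output}
  \RN(a_1+a_2)=\RN\bigl(a(1+O(2^{-2p}))\bigr)\,.
\end{equation}
Fixed point numbers differ from integers only by an exact scaling.

\section{Results}

\subsection{Elementary functions}

\begin{theorem} \label{thm:float}
Let $f$ be real-valued and elementary without singularities on a compact set $X$. For all sufficiently large $p$ and all $2\le n\le p$, there is a floating point program with
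\[ O\!\left(\frac{\log p}{\log(2p/n)}\right) \]
operations which, for every $x\in X$ with floating point coordinates, returns $\RN(f(x)+\eta)$ for some $|\eta|\le2^{-n}$. Its stored constants depend on $f$, $X$, $n$ and $p$. The implied constant depends only on $f$ and $X$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:elementary} with accuracy $n+1$ and $W=2p$. Simulate the program as in Section \ref{sec:implementation}, and write its real part by \eqref{eq:output}. Since $f$ is bounded, the conversion adds $O(2^{-2p})$ to the error before the final rounding.
\end{proof}

Three cases are worth listing, with $0<\epsilon<1$ fixed.
\begin{center}
\begin{tabular}{l|ccc}
bits required & $p^{1-\epsilon}$ & $p/\log p$ & $p$\\ \hline
operations & $O(1/\epsilon)$ & $O(\log p/\log\log p)$ & $O(\log p)$
\end{tabular}
\end{center}
Each operation costs $O(M(p))$ bit operations. Reducing the last entry to $o(\log p)$ would therefore give, with precomputation, a bit complexity below the $O(M(p)\log p)$ of \citet{brent}.

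\subsection{The function \texttt{pow()}}

To leave a compact domain, we use the access to the exponent field on which FRSR relies. We allow one operation which splits $x>0$ as $2^E\mu$, with $E\in\Z$ and $1\le\mu<2$, and one which multiplies a number by $2^I$ for a computed integer $I$.

\begin{theorem} \label{thm:pow}
For all sufficiently large $p$, there is a program consisting of these two operations and $O(\log p)$ floating point operations which returns $\RN\bigl(x^y(1+O(2^{-2p}))\bigr)$ for all floating point numbers $x>0$ and $y$ with
\[ |\log_2x|\le2^{p/2}\,,\qquad |y\log_2x|\le2^{p/2}\,,\qquad |y|\le2^{2p}\,. \]
\end{theorem}

\begin{proof}
Use Theorem \ref{thm:elementary} with $n=W=4p$ to compute $\log_2\mu$. Fixed point arithmetic then gives a number $z$ within $O(2^{-2p})$ of $y(E+\log_2\mu)$. The integer $I=\lfloor z\rfloor$ is exactly representable. Compute $2^{z-I}$ by Theorem \ref{thm:elementary} on $[0,1]$, convert it by \eqref{eq:output}, and multiply by $2^I$.
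\end{proof}

The error is thus at most $\frac12+O(2^{-p})$ units in the last place. The condition on $|y|$ follows from the one before it unless $x=1$, since otherwise $|\log_2x|\ge2^{-p}$.

\subsection{Exact arithmetic}

In the model of \citet{borwein} and \citet{ahrendt} there is no rounding, and Lemma \ref{lem:poly} is unavailable. We do not know whether $O(\log n)$ operations suffice there, but part of the saving remains.

\begin{proposition}
On a bounded real interval, $e^z$ can be computed with error at most $2^{-n}$ by $O(\log^2n/\log\log n)$ exact operations $+,-,\times,/$ with stored real constants.
\end{proposition}

\begin{proof}
Reduce to $|z|\le\frac14$ as in Theorem \ref{thm:exp}. Use the refinement of Section \ref{sec:refined} with $K=\lceil\log_2n\rceil$ throughout. Compute each logarithm by Algorithm \ref{alg:log} as written, and $P_K$ by Horner's rule. Each step costs $O(\log n)$ operations, and $O(\log n/\log K)$ steps suffice.
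\end{proof}

\subsection{Comparison with general analytic functions}

One might suspect that magic constants make every analytic function cheap. A counting argument shows otherwise. Let $T_j$ be the Chebyshev polynomials, and let $\mathcal A$ be the class of functions $\sum_{j\ge1}a_j4^{-j}T_j$ with $0\le a_j\le1$. These are analytic and uniformly bounded on a fixed complex neighbourhood of $[-1,1]$.

\begin{proposition} \label{prop:count}
Suppose that stored constants have exponents of $O(p)$ bits. For all sufficiently large $n\le p$, some $f\in\mathcal A$ requires $\Omega(n^2/p)$ floating point operations to attain on $[-1,1]$ the accuracy of Theorem \ref{thm:float}.
\end{proposition}

\begin{proof}
Let $q=\lfloor n/8\rfloor$. Take $a_1,\dots,a_q$ to be multiples of $4^{-q}$ in $[0,1)$, and the other $a_j$ to be zero. Any two of these $4^{q^2}$ functions differ by at least $2^{-n/2}$ in some Chebyshev coefficient, and hence by at least $2^{-n/2-1}$ somewhere on $[-1,1]$. Their derivatives are uniformly bounded, so they differ by at least $2^{-n/2-2}$ at some floating point argument. No program can serve for two of them. There are only $2^{O(k(p+\log k))}$ programs with at most $k\ge1$ operations. So $k(p+\log k)=\Omega(n^2)$, and since $n\le p$ the claim follows.
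\end{proof}

A bounded number of operations can therefore guarantee only $O(\sqrt p)$ bits throughout $\mathcal A$, and full precision can require $\Omega(p)$ operations. For elementary functions the corresponding figures are $p^{1-\epsilon}$ bits and $O(\log p)$ operations.

\appendix

\section{Proof of Lemma \ref{lem:formula} and bounds on $m_j$} \label{app:log}

Poisson summation gives, for $t>0$ and complex $s$,
\begin{equation} \label{eq:poisson}
  \vartheta(s,t)=t^{-1/2}\sum_{r\in\Z}e^{-\pi(s-r)^2/t}\,.
\end{equation}
Pairing $r$ with $-r$ at $s=\frac12$, we find
\[ \vartheta(\tfrac12,t)=t^{-1/2}e^{-\pi/(4t)}\sum_re^{-\pi r^2/t}\cosh(\pi r/t)\ge e^{-\pi/(4t)}\vartheta(0,t)\,. \]
The defining series shows that $\vartheta(\frac12,t)<\vartheta(0,t)$. Since $\pi/(4t_j)\le\Lambda$, this proves $e^{-\Lambda}\le m_j<1$.

We also need the duplication formulas
\begin{align}
  \vartheta(s,t)^2+\vartheta(s+\tfrac12,t)^2&=2\,\vartheta(0,2t)\,\vartheta(2s,2t)\,, \label{eq:dup1}\\
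  \vartheta(s,t)\,\vartheta(s+\tfrac12,t)&=\vartheta(\tfrac12,2t)\,\vartheta(2s+\tfrac12,2t)\,. \label{eq:dup2}
\end{align}
To check them, write each left side as a sum over pairs $(r,r')$. The terms with $r+r'$ odd cancel. The others factorise on substituting $r=a+c$ and $r'=a-c$.

Now put $s=\frac14-\frac{u}{4\Lambda}$, and define
\[ A_j(u)=\vartheta(2^js,t_j)\,,\qquad B_j(u)=\vartheta(2^js+\tfrac12,t_j)\,. \]
We estimate the two ends of this sequence on $|u|\le1$. At $j=0$, expanding the squares in \eqref{eq:poisson} gives
\begin{equation} \label{eq:start}
  B_0(u)=A_0(-u)=\kappa\exp\left(-\frac u2-\frac{u^2}{4\Lambda}\right)\psi(u)\,,\qquad
  \psi(u)=\sum_{r\in\Z}e^{2ru-2\Lambda r(2r-1)}\,,
\end{equation}
where $\kappa>0$ is independent of $u$. As $r(2r-1)\ge|r|$, we have $\psi=1+O(e^{-2\Lambda})$. Hence $A_0/B_0=e^{u+\chi(u)}$, where $\chi(u)=\ln\psi(-u)-\ln\psi(u)=O(e^{-2\Lambda})$.

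At $j=k$, the term of index $r$ in the defining series of $B_k$ has modulus at most
\[ \exp\bigl(-t_k(\pi r^2-2|r|\,|\Im u|)\bigr)\le e^{-t_k|r|}\,. \]
The hypothesis $2^k\ge3\Lambda^2$ gives $t_k>2\Lambda$, so $B_k=1+O(e^{-2\Lambda})$. By Cauchy's estimate, $\psi'$, $\chi'$ and $B_k'$ are all $O(e^{-2\Lambda})$ on $|u|\le\frac12$.

For $u$ in a neighbourhood of this smaller disc, $u+\chi(u)$ lies in the strip $|\Im w|<\frac34$. By \eqref{eq:dup1}, \eqref{eq:dup2} and induction, $A_j$ and $B_j$ are non-zero there and satisfy
\[ \frac{A_j}{B_j}=e^{w_j(u+\chi(u))}\,,\qquad B_{j+1}=\frac{B_j^2\,e^{w_j(u+\chi(u))}}{\vartheta(\frac12,t_{j+1})}\,. \]
Take the logarithmic derivative of the second identity, multiply by $2^{-j}$, and sum over $0\le j<k$. The sum telescopes, and \eqref{eq:start} gives
\[ (1+\chi'(u))\,F'(u+\chi(u))=2^{1-k}\frac{B_k'}{B_k}-2\frac{B_0'}{B_0}=1+\frac u\Lambda+O(e^{-2\Lambda})\,. \]
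Finally, $|F'|\le2$ on $\Sigma$ by \eqref{eq:tanh}, and so $F''=O(1)$ on $|\Im w|\le\frac34$. The left side is therefore $F'(u)+O(e^{-2\Lambda})$, which proves the lemma. \qed

\end{document}
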